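# A Short Proof of Soundness and Tractability for the MPV Censor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marconi, Rieti and Rosati recently proposed a semantics for Controlled Query Evaluation under epistemic dependencies, based on deleting *minimal policy violations* (MPVs). Their main result is that this semantics soundly approximates GA- and IGA-entailment, is exact in two notable cases, satisfies indistinguishability, and is PTIME-complete in data complexity for DL-Lite$_\mathcal R$. We give a short proof built on one observation: the union of the MPV censor with any censor is again a censor. Minimality must be read with care. If violations of all dependencies are compared with one another, as the original definition literally says, soundness fails on an ABox of four facts. We prove soundness and indistinguishability when minimality is checked per ground dependency, which is the reading used in the original soundness proof. When it is checked per ground head, the same argument applies and all the announced properties hold together. Throughout, the ontology is assumed to entail finitely many facts and the TBox alone to satisfy the policy; both conditions are automatic in DL-Lite$_\mathcal R$.

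## 1 Introduction

In *Controlled Query Evaluation* (CQE) [13], a system answers queries from a portion of its knowledge, called a *censor*, chosen so as to respect a confidentiality policy. We consider Description Logic (DL) ontologies and policies made of *epistemic dependencies* (EDs) [3]. An ED $\mathrm Kq_b\to\mathrm Kq_h$ permits the disclosure of $q_b$ only together with $q_h$. Censors made of ground atoms are called *GA censors*, and the maximal ones are called *optimal*.

**Example 1.** A company stores four facts about an employee: her name $\mathsf n$, salary $\mathsf s$, photo $\mathsf p$ and grade $\mathsf g$. The TBox is empty and the policy is
$$\mathrm K(\mathsf n\wedge\mathsf s)\to\mathrm K\bot,\qquad \mathrm K\mathsf p\to\mathrm K\mathsf n,\qquad \mathrm K(\mathsf p\wedge\mathsf g)\to\mathrm K\mathsf s .$$
A censor containing $\mathsf p$ must contain $\mathsf n$, so it omits $\mathsf s$ and therefore $\mathsf g$. The optimal GA censors are thus $\{\mathsf n,\mathsf p\}$, $\{\mathsf n,\mathsf g\}$ and $\{\mathsf s,\mathsf g\}$. ∎

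The paper [9] studied reasoning over all optimal GA censors (*GA-entailment*) and over their intersection (*IGA-entailment*). Marconi, Rieti and Rosati [10] showed that both are intractable. They then introduced the *MPV censor*, obtained by repeatedly deleting minimal policy violations. Their main result consists of the five properties in the table below, and its central part is soundness [10, Thm. 4].

That paper uses two notions of minimality. Its Definition 6 and Algorithm 3 compare a violation with all other violations (*global* minimality). Its monotonicity argument and its soundness proof treat every minimal set entailing the body of a violated ground dependency as an MPV (*local* minimality). We also consider an intermediate notion, which compares violations having the same head (*head-wise* minimality). We prove every entry of the following table.

| Property | Local | Head-wise | Global |
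|---|---|---|---|
| Sound for GA- and IGA-entailment | yes | yes | no |
| Indistinguishability | yes | yes | no |
| Equal to IGA-entailment for denials | no | yes | yes |
| Equal to IGA-entailment for linear EDs and DL-Lite$_\mathcal R$ | yes | yes | yes |
| PTIME-complete for DL-Lite$_\mathcal R$ | yes | yes | yes |

In particular, the soundness theorem is false under the literal definition. Each property is proved under every one of the three readings for which it is true, and head-wise minimality yields the whole result.

The soundness proof in [10] first shows that the MPV censor is a censor. It also characterizes the intersection of the optimal censors through minimal undisclosable sets, and then runs a case analysis along a chain of such sets. We replace these steps with a single union lemma. Applied to an optimal censor, the lemma gives soundness. Applied to the empty censor, it gives compliance with the policy, and hence indistinguishability. For PTIME-hardness we use one ED instead of four.

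The union lemma adapts the *autarky* argument of Monien and Speckenmeyer [12]: a partial assignment that satisfies every clause it touches can be imposed on any model. See [8] for polynomial-time cases of the search for autarkies. The two exactness proofs follow standard arguments for repairs under denials [6] and under linear dependencies [11,14].

Sections 2 and 3 fix notation and recall the framework. Section 4 proves the main result. Section 5, which is not needed for it, reuses our hardness construction to shorten the intractability proofs of [10]. Section 6 concludes.

## 2 Preliminaries

An *ontology* $\mathcal T\cup\mathcal A$ is a first-order theory consisting of a TBox $\mathcal T$ and a finite set $\mathcal A$ of facts, the ABox. We abbreviate conjunctive query as CQ, Boolean CQ as BCQ, and union of BCQs as BUCQ. The false sentence $\bot$ counts as a BCQ.

When $\mathcal T$ is clear, we write $X\vdash q$ for $\mathcal T\cup X\models q$. This relation is monotone in $X$. The set of facts $\alpha$ with $X\vdash\alpha$ is denoted by $\mathsf{cl}_\mathcal T(X)$. Clearly, $X\vdash q$ iff $\mathsf{cl}_\mathcal T(X)\vdash q$.

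Complexity always means data complexity, so only the ABox varies. We use two standard consequences of query rewriting in DL-Lite$_\mathcal R$ [1]. Let $\mathcal T$ be a fixed DL-Lite$_\mathcal R$ TBox and $X$ an ABox consistent with it.

- **(F1)** For a fixed union of CQs $q(\vec x)$, one can decide $X\vdash q(\vec c)$ in polynomial time. One can also compute $\mathsf{cl}_\mathcal T(X)$ in polynomial time.
- **(F2)** If $X\vdash b$ for a BCQ $b$ with $k$ atoms, then $X$ is nonempty, every constant of $b$ occurs in $X$, and $I\vdash b$ for some $I\subseteq X$ with $|I|\le k$.

## 3 CQE Framework

An *ED* is a sentence
$$\forall\vec x_1,\vec x_2\,\big(\mathrm Kq_b(\vec x_1,\vec x_2)\to\mathrm Kq_h(\vec x_2)\big),$$
where the *body* $q_b$ and the *head* $q_h$ are CQs with the displayed free variables. It is *linear* if $q_b$ has one atom, and a *denial* if $q_h=\bot$. A *policy* $\mathcal P$ is a finite set of EDs.

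Substituting constants for $\vec x_1,\vec x_2$ in an ED of $\mathcal P$ gives a pair of BCQs, which we call a *ground dependency* and write $b\to h$. The ontology $\mathcal T\cup X$ *satisfies* $\mathcal P$ if $X\vdash b$ implies $X\vdash h$ for every ground dependency $b\to h$.

A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal P,\mathcal A\rangle$ with $\mathcal T\cup\mathcal A$ consistent. We put $U=\mathsf{cl}_\mathcal T(\mathcal A)$ and make two standing assumptions, both of which hold in DL-Lite$_\mathcal R$ by (F1) and (F2).

- The set $U$ is finite, as the construction in [10] presupposes.
- The TBox alone satisfies $\mathcal P$, as in [3, Def. 2]. The soundness proof does not use this. Indistinguishability needs some such condition: if $\mathcal T$ itself violates a denial, no ABox consistent with it satisfies the policy.

**Definition 1 (GA censor).** A *GA censor* of $\mathcal E$ is a set $D\subseteq U$ such that $\mathcal T\cup D$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion. The intersection of all optimal GA censors is denoted by $\mathcal C_{\sf IGA}$.

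By our assumptions, $\emptyset$ is a GA censor and every GA censor extends to an optimal one. A BUCQ $q$ is *GA-entailed* if $D\vdash q$ for every optimal $D$, and *IGA-entailed* if $\mathcal C_{\sf IGA}\vdash q$.

**Definition 2 (Indistinguishability).** An entailment semantics satisfies *indistinguishability* if, for every instance $\langle\mathcal T,\mathcal P,\mathcal A\rangle$, there is an instance $\langle\mathcal T,\mathcal P,\mathcal A'\rangle$ that entails the same BUCQs and in which $\mathcal T\cup\mathcal A'$ satisfies $\mathcal P$.

## 4 The MPV Censor

We recall the construction of [10], making the scope of minimality explicit.

**Definition 3 (MPV).** A *violation* w.r.t. $X\subseteq U$ is a triple $(I,b,h)$ such that $I\subseteq U$, $b\to h$ is a ground dependency, $I\vdash b$ and $X\nvdash h$. A violation $(I',b',h')$ w.r.t. $X$ is *smaller* than $(I,b,h)$ if $I'\subsetneq I$ and, depending on the reading:

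- *local:* $b'=b$ and $h'=h$;
- *head-wise:* $h'=h$;
- *global:* no further condition is imposed.

If no violation is smaller than $(I,b,h)$, we call $I$ an *MPV* w.r.t. $X$. The union of all MPVs w.r.t. $X$ is denoted by $\mathit{MPV}_0(X)$.

**Definition 4 (MPV censor).** Let $C_0=U$ and $C_{i+1}=U\setminus\mathit{MPV}_0(C_i)$. The *MPV censor* is $\mathcal C_{\sf MPV}=C_{|U|}$. A BUCQ $q$ is *MPV-entailed* if $\mathcal C_{\sf MPV}\vdash q$.

### 4.1 Soundness and Indistinguishability

The following lemma is the core of the proof. It holds for every DL and for arbitrary EDs.

**Lemma 1.** *Under local or head-wise minimality, $\mathcal C_{\sf MPV}\cup D$ is a GA censor for every GA censor $D$.*

*Proof.* Write $C=\mathcal C_{\sf MPV}$. Only violations with the same head $h$ are compared, so their minimality does not depend on $X$ as long as $X\nvdash h$. Hence an MPV w.r.t. $X$ is an MPV w.r.t. every subset of $X$. By induction, $C_0\supseteq C_1\supseteq\cdots$, and a fixpoint is reached within $|U|$ steps. Therefore no MPV w.r.t. $C$ meets $C$.

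Let $b\to h$ be a ground dependency with $C\cup D\vdash b$. If $C\vdash h$, we are done. Otherwise, $(C\cup D,b,h)$ is a violation w.r.t. $C$. Passing to smaller violations as long as possible, we reach a minimal one $(I,b',h)$ with the same head and with $I\subseteq C\cup D$. Since $I$ does not meet $C$, we have $I\subseteq D$. Thus $D\vdash b'$, and so $D\vdash h$ because $D$ is a GA censor. □

**Theorem 1.** *Under local or head-wise minimality, for every DL and arbitrary EDs:*

1. *$\mathcal C_{\sf MPV}\subseteq\mathcal C_{\sf IGA}$, so every MPV-entailed BUCQ is IGA-entailed and GA-entailed;*
2. *$\mathcal C_{\sf MPV}$ is a GA censor, and MPV-entailment satisfies indistinguishability.*

*Proof.* (1) If $D$ is optimal, Lemma 1 forces $\mathcal C_{\sf MPV}\cup D=D$.

(2) Lemma 1 with $D=\emptyset$ shows that $\mathcal A'=\mathcal C_{\sf MPV}$ is a GA censor. Hence the instance $\langle\mathcal T,\mathcal P,\mathcal A'\rangle$ has no violation w.r.t. $\mathsf{cl}_\mathcal T(\mathcal A')$. Its MPV censor is therefore $\mathsf{cl}_\mathcal T(\mathcal A')$, which entails the same BUCQs as $\mathcal A'$. □

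### 4.2 Exactness and Data Complexity

We next prove the reverse inclusion in the two cases considered in [10].

**Theorem 2.** *We have $\mathcal C_{\sf MPV}=\mathcal C_{\sf IGA}$ in each of the following cases:*

1. *$\mathcal P$ consists of denials, and minimality is head-wise or global;*
2. *$\mathcal P$ is linear and $\mathcal T$ is in DL-Lite$_\mathcal R$, under any of the three readings.*

*Proof.* (1) All heads are $\bot$, so the two readings agree and Theorem 1 applies. Since $U\nvdash\bot$, the MPVs w.r.t. any set are the minimal subsets of $U$ that entail some body. Let $\alpha\in U\setminus\mathcal C_{\sf MPV}$, so that $\alpha$ lies in such a set $I$. Then $I\setminus\{\alpha\}$ is a GA censor, and any optimal GA censor extending it omits $\alpha$. Thus $\alpha\notin\mathcal C_{\sf IGA}$.

(2) By (F2), under every reading the MPVs w.r.t. $X$ are the singletons $\{\alpha\}\subseteq U$ such that $\{\alpha\}\vdash b$ and $X\nvdash h$ for some ground dependency $b\to h$. So Theorem 1 applies again. No such $\alpha$ belongs to a GA censor $D\subseteq X$, since otherwise $D\vdash h$ and hence $X\vdash h$. By induction, every GA censor is contained in every $C_i$. Thus $\mathcal C_{\sf IGA}\subseteq\mathcal C_{\sf MPV}$. □

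**Theorem 3.** *Under any of the three readings, MPV-entailment of BUCQs for DL-Lite$_\mathcal R$ and arbitrary EDs is PTIME-complete in data complexity. Hardness holds for the empty TBox and a single linear ED.*

*Proof.* *Membership.* Let $k$ be the largest number of atoms in a body. By (F2), every MPV has at most $k$ facts, and every violation arises from a substitution over the constants of $\mathcal A$. By (F1), we can therefore list all violations w.r.t. $C_i$ with $|I|\le k$ in polynomial time. Comparing them pairwise yields $C_{i+1}$. After $|U|$ rounds we evaluate the query using (F1).

*Hardness.* Evaluating a circuit with binary $\wedge$- and $\vee$-gates on given inputs is PTIME-complete under logspace reductions [5]. Let $\mathcal T=\emptyset$ and let the policy consist of
$$\tau:\quad\forall x\,\big(\mathrm K\,\mathit{On}(x)\to\mathrm K\,\exists y,z\,(L(x,y)\wedge R(x,z)\wedge\mathit{On}(y)\wedge\mathit{On}(z))\big).$$
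Use the nodes of the circuit as constants, with output $o$. The set $W$ contains:

- $L(g,u)$ and $R(g,v)$, for each gate $g=u\wedge v$;
- $L(g,u)$, $L(g,v)$, $R(g,u)$ and $R(g,v)$, for each gate $g=u\vee v$;
- $L(g,s)$ and $R(g,s)$, for each input $g$ that we choose to *tie* to a node $s$.

The ABox consists of $W$ and the facts $\mathit{On}(g)$ for all nodes $g$.

Since $L$ and $R$ occur in no body, every optimal GA censor contains $W$. It thus has the form $W\cup\{\mathit{On}(g)\mid g\in S\}$ for a set $S$ of nodes. Such a set of facts satisfies $\tau$ iff $S$ is *supported*, meaning that each $\wedge$-gate of $S$ has both arguments in $S$, each $\vee$-gate of $S$ has an argument in $S$, and each input in $S$ is tied to a node of $S$. By induction on depth:

> (†) If $S$ is supported and all its inputs are true, then all its nodes are true.

Now tie each true input to itself and leave the false inputs untied. The set of true nodes is supported, and by (†) it contains every supported set. It therefore describes the unique optimal GA censor. By Theorem 2, $\mathit{On}(o)$ is MPV-entailed iff the circuit outputs true. The ABox is computable in logarithmic space. □

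### 4.3 The Scope of Minimality

The next examples establish the three negative entries of the table. All have an empty TBox.

**Example 2 (Global minimality is unsound).** In Example 1, the only MPV w.r.t. $U$ is $\{\mathsf n,\mathsf s\}$, so $C_1=\{\mathsf p,\mathsf g\}$. Both $\{\mathsf p\}$ and $\{\mathsf p,\mathsf g\}$ give violations w.r.t. $C_1$. Global minimality discards the latter, although it violates a dependency with a different head. The MPVs are then $\{\mathsf n,\mathsf s\}$ and $\{\mathsf p\}$, and they remain so in later rounds.

Hence $\mathcal C_{\sf MPV}=\{\mathsf g\}$. However, the optimal censor $\{\mathsf n,\mathsf p\}$ omits $\mathsf g$, so $\mathsf g$ is not even GA-entailed. Algorithm 3 of [10], which accumulates its deletions, also computes $\{\mathsf g\}$. The other two readings give $\emptyset$. ∎

**Example 3 (Global minimality breaks indistinguishability).** Let $\mathcal A=\{\alpha,\beta,\gamma\}$, with ground dependencies $\alpha\wedge\beta\to\bot$, $\alpha\to\beta$ and $\gamma\to\beta$. Under global minimality the iteration oscillates: $C_1=\{\gamma\}$, $C_2=\{\beta\}$ and $C_3=\{\gamma\}$. So $\gamma$ is MPV-entailed and $\beta$ is not. An ABox satisfying the policy is its own MPV censor, and cannot give these answers. ∎

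**Example 4 (Local minimality is not exact for denials).** Let $\mathcal A=\{\alpha,\beta\}$, with ground dependencies $\alpha\to\bot$ and $\alpha\wedge\beta\to\bot$. Local minimality gives $\mathcal C_{\sf MPV}=\emptyset$, whereas $\mathcal C_{\sf IGA}=\{\beta\}$. ∎

## 5 GA- and IGA-Entailment

Adding one denial to the circuit construction recovers Theorems 1 and 2 of [10], whose lower bound uses seven EDs and adapts a reduction from [2]. A related result for database repairs appears in [7]. Our device of making the existential literals depend on the output follows the reduction for sceptical acceptance in abstract argumentation [4].

**Theorem 4.** *GA- and IGA-entailment of BUCQs for DL-Lite$_\mathcal R$ and arbitrary EDs are $\Pi^p_2$-complete in data complexity. Hardness holds for the empty TBox, one linear ED and one denial.*

*Proof.* *Membership.* By (F1) and (F2), being a GA censor is decidable in polynomial time, so being an optimal one is in coNP. To refute GA-entailment of $q$, guess an optimal censor that does not entail $q$. To refute IGA-entailment, guess between $1$ and $|U|+1$ optimal censors whose intersection does not entail $q$. This is correct because every such intersection contains $\mathcal C_{\sf IGA}$, and one censor for each fact of $U\setminus\mathcal C_{\sf IGA}$ suffices to exclude those facts.

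*Hardness.* Deciding the truth of $\forall\vec x\,\exists\vec y\,\varphi$, with $\varphi$ in CNF, is $\Pi^p_2$-complete [15]. View $\varphi$ as a monotone circuit with output gate $o$, whose inputs are all the literals over $\vec x,\vec y$. Apply the construction of Theorem 3, tying each $\vec x$-literal to itself and each $\vec y$-literal to $o$.

For a literal $g$, let $\bar g$ be its complement. For a gate $g$, let $\bar g$ be a fresh constant. Replace each fact $\mathit{On}(g)$ by $V(g,\bar g)$, and each atom $\mathit{On}(t)$ of $\tau$ by $\exists t'\,V(t,t')$ with $t'$ fresh. Finally, add the denial
$$\forall x,y\,\big(\mathrm K(V(x,y)\wedge V(y,x))\to\mathrm K\bot\big).$$

Call a set of nodes *admissible* if it is supported and contains no complementary literals. As before, the optimal GA censors correspond to the maximal admissible sets. Under either semantics, $V(o,\bar o)$ is thus entailed iff all these sets contain $o$.

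For an assignment $\nu$, let $S_\nu$ be the set of nodes it makes true. If $\nu$ satisfies $\varphi$, then $S_\nu$ is admissible. If $\nu$ makes the literals of an admissible set $S$ true, then $S\subseteq S_\nu$ by (†).

Suppose the formula is true, and let $S$ be admissible with $o\notin S$. Then $S$ contains no $\vec y$-literal, so some $\nu$ satisfying $\varphi$ makes its literals true. Hence $S\subsetneq S_\nu$, and $S$ is not maximal.

Suppose the formula is false, and fix an assignment to $\vec x$ with no satisfying extension. Its true literals form an admissible set, which we extend to a maximal one $S$. Choose $\nu$ making the literals of $S$ true. Then $\nu$ falsifies $\varphi$, so $o\notin S_\nu\supseteq S$. □

## 6 Conclusions

Under local or head-wise minimality, soundness and indistinguishability of the MPV semantics are two instances of the fact that the MPV censor can be added to any censor. The argument works because shrinking a violation does not change its head. Global minimality lacks this feature, and both properties fail for it. Checking minimality per ground head is a small change to the definition in [10], and it secures all five announced properties at once.

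## References

1. Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., Rosati, R.: Tractable reasoning and efficient query answering in description logics: The DL-Lite family. J. Autom. Reason. 39(3), 385–429 (2007)
2. Chomicki, J., Marcinkowski, J.: Minimal-change integrity maintenance using tuple deletions. Inf. Comput. 197, 90–121 (2005)
3. Cima, G., Lembo, D., Marconi, L., Rosati, R., Savo, D.F.: Controlled query evaluation through epistemic dependencies. arXiv:2405.02458 (2024)
4. Dunne, P.E., Bench-Capon, T.J.M.: Coherence in finite argument systems. Artif. Intell. 141, 187–203 (2002)
5. Goldschlager, L.M.: The monotone and planar circuit value problems are log space complete for P. SIGACT News 9(2), 25–29 (1977)
6. Lembo, D., Lenzerini, M., Rosati, R., Ruzzi, M., Savo, D.F.: Inconsistency-tolerant query answering in ontology-based data access. J. Web Semant. 33, 3–29 (2015)
7. Mahmood, Y., Virtema, J., Barlag, T., Ngonga Ngomo, A.-C.: Inconsistent databases and argumentation frameworks with collective attacks. arXiv:2605.03954 (2026)
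8. Marek, V., Truszczyński, M.: Algorithmic properties of autarkies. Manuscript, University of Kentucky
9. Marconi, L., Ricci, F., Rosati, R.: CQE under epistemic dependencies: Algorithms and experiments. In: Proc. of ISWC (2025)
10. Marconi, L., Rieti, D., Rosati, R.: Tractable query answering under epistemic confidentiality policies in DL ontologies (extended version). arXiv:2607.16715 (2026)
11. Marconi, L., Rosati, R.: Consistent query answering for existential rules with closed predicates. arXiv:2401.05743 (2024)
12. Monien, B., Speckenmeyer, E.: Solving satisfiability in less than $2^n$ steps. Discrete Appl. Math. 10, 287–295 (1985)
13. Sicherman, G.L., de Jonge, W., van de Riet, R.P.: Answering queries without revealing secrets. ACM Trans. Database Syst. 8(1), 41–59 (1983)
14. ten Cate, B., Fontaine, G., Kolaitis, P.G.: On the data complexity of consistent query answering. In: Proc. of ICDT (2012)
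15. Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theor. Comput. Sci. 3(1), 23–33 (1976)
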